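# A Sharp Sensing-Cost Condition for Pure Equilibria in Market Share Competition among White Space Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a TV white space information market, geo-location databases sell channel information whose quality grows with their market shares. A device may instead use a free service of utility $B$, or sense the channels at cost $c$ and obtain utility $S$. Luo, Gao, and Huang stated that the databases' market share competition game has a unique equilibrium when the network externalities are power functions. We study this game, with uniformly distributed device types and linear operational costs, for arbitrary continuous externalities bounded by $\bar A\le S$. We prove that a pure Nash equilibrium exists for all such externalities, all costs, and any number of databases if and only if $c\le S-\bar A$ or $c\ge S-B$. In these two ranges of $c$, we further prove that $M$ identical zero-cost databases with a strictly increasing concave power externality have exactly $M!$ equilibria, one for each ranking of the shares. This count persists under sufficiently small heterogeneity and costs. For general parameters, uniqueness can fail even within one ranking. Our results concern competition in shares, which is not equivalent to competition in prices.

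## I. Introduction

### A. Motivations

A geo-location database tells unlicensed white space devices (WSDs) which TV channels are available, and so spares them the energy cost of sensing. It can also sell information about the quality of these channels. This information improves as the database gains subscribers, so the market has a *positive network externality*.

Luo, Gao, and Huang [1] modeled the competition among $M$ databases through a *market share competition game* (MSCG). Their main result [1, Propositions 7 and 8] states that the MSCG has a unique pure Nash equilibrium when the utility of each database $m$ depends on its share $\eta_m$ through

$$g_m(\eta_m)=\alpha_m+(\beta_m-\alpha_m)\eta_m^{\gamma_m},\qquad 0<\gamma_m\le 1. \tag{1}$$

For more general externalities, existence is obtained there only for two databases.

Three issues remain. First, there is no reason for the value of information to follow (1). Second, the oligopoly formulas of [1] do not require the share of sensing devices to stay nonnegative. Third, the uniqueness argument rests on a diagonal dominance condition whose verification is not given. We therefore ask two questions:

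- *When is a pure equilibrium guaranteed, whatever the shape of the externalities?*
- *What is the correct form of the uniqueness statement?*

### B. Contributions

We keep the uniform device types and linear operational costs of [1]. Our contributions are as follows.

- *Existence for general externalities.* The game described by the formulas of [1] has a pure equilibrium for any $M$ and any continuous, database-specific externalities (Proposition 1). Monotonicity and concavity are not needed.
- *A sharp condition.* Once the sensing share is required to be nonnegative, existence for all externalities bounded by $\bar A$ holds exactly when $c\le S-\bar A$ or $c\ge S-B$ (Theorem 1). For $c$ just below $S-B$, it fails even for three databases of the form (1).
- *An exact count.* In these two ranges, identical zero-cost databases of the form (1) with $\alpha<\beta$ have exactly $M!$ equilibria, one per ranking (Theorem 2). No bound on $M$ or weak-externality assumption is needed. The count also holds for all sufficiently close heterogeneous markets.
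- *Corrections.* Two exact examples show that the uniqueness statement of [1], and its equivalence between share and price competition, do not hold in general.

The paper is organized as follows. Section II reviews related work, and Section III gives the model. Section IV states the results, Section V gives the examples, and Section VI concludes. The proofs are in the appendix.

## II. Related Work

Information markets for TV white space were developed further in [2], [3]. These papers consider one database and one spectrum licensee, and use two-player supermodular game theory. That method does not extend to three or more databases, as noted in [1].

Markets in which network size acts as quality have a longer history. In [4], Bental and Spiegel showed that the largest network is the most expensive and serves the highest types. In [5], Economides and Flyer studied quantity competition among identical firms with a linear externality, and found highly unequal equilibrium shares. Theirs is the closest predecessor of Theorem 2, and we claim no novelty for the asymmetry or for the linear case without sensing. Theorem 2 counts all equilibria for every exponent in $(0,1]$ and allows an active sensing option. In [6], Amir *et al.* analyzed symmetry breaking through a convex kink in payoffs, which is the mechanism that excludes ties here. In [7], Amir *et al.* gave general conditions for symmetric equilibria with firm-specific networks. The markets of Theorem 2 have no symmetric equilibrium when $M\ge2$.

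Our existence proof uses the potential method of Monderer and Shapley [8]. Pairwise symmetric interactions are known to yield a potential [9], and Harks and Klimm [10] showed that affine costs guarantee pure equilibria in congestion games with variable demands. Proposition 1 applies these ideas. The MSCG with a nonnegative sensing share is only piecewise of this type, and Theorem 1 determines when existence survives.

## III. System Model

### A. Databases and White Space Devices

There are $M$ databases and a unit mass of WSDs, whose types $\theta$ are uniform on $[0,1]$. A type-$\theta$ WSD obtains

- $\theta B$ from the basic service;
- $\theta S-c$ from sensing, where $S>B$ and $c>0$;
- $\theta g_m(\eta_m)-\pi_m$ from database $m$, which has share $\eta_m$ and price $\pi_m\ge0$.

Database $m$ has unit cost $c_m\ge 0$ and earns $(\pi_m-c_m)\eta_m$. It is *active* if $\eta_m>0$.

### B. Network Externality

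**Assumption 1.** *Each $g_m:[0,1]\to[B,S]$ is continuous, and $g_m>B$ on $(0,1]$.*

We measure prices and payoffs in units of $S-B$, and write

$$a_m=\frac{g_m(\eta_m)-B}{S-B},\quad p_m=\frac{\pi_m}{S-B},\quad k_m=\frac{c_m}{S-B},\quad \kappa=\frac{c}{S-B},\quad T=1-\kappa .$$

The basic service then has quality $0$, database $m$ has quality $a_m$, and sensing has quality $1$. We also put

$$x_m=a_m\eta_m,\qquad X=\sum_m x_m,\qquad Q=\sum_m\eta_m .$$

### C. Two-Stage Interaction Model

In Stage I, the databases choose their shares simultaneously. In Stage II, prices support these shares as a *market equilibrium*, in which every WSD uses a best service given the qualities that the shares generate.

## IV. Oligopoly Information Market

### A. Stage II – Market Equilibrium

**Lemma 1 (Inverse Demand).** *In a market equilibrium with database shares $\boldsymbol\eta$, the sensing share and the prices of the active databases are*

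$$s=(T-X)^+,\qquad p_m=a_m(1-s)-\sum_{n}\min\{a_m,a_n\}\,\eta_n . \tag{2}$$

*Conversely, if $s+Q\le1$, these prices support $\boldsymbol\eta$ when the inactive databases charge prohibitive prices.*

For ordered qualities, the price in (2) is the one obtained by recursion from the threshold equations of [1].

### B. Stage I – Existence of Equilibrium

**Definition 1 (MSCG).** *Each database $m$ chooses $\eta_m\in[0,1]$ and receives $u_m=(p_m-k_m)\eta_m$, with $s$ and $p_m$ given by (2). An equilibrium is a pure-strategy Nash equilibrium.*

Every equilibrium is feasible. Indeed, an active database of lowest quality has $p_m=a_m(1-s-Q)\ge k_m\ge0$, so $s+Q\le1$.

Let $\Gamma(\tau,\lambda)$ be the game in which $1-s$ is replaced by $\tau+\lambda X$. Its payoffs are

$$u_m^{\tau,\lambda}=x_m(\tau+\lambda X)-\sum_n\min\{a_m,a_n\}\eta_m\eta_n-k_m\eta_m .$$

Since $1-s=\min\{1,\kappa+X\}$, we have

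$$u_m=\min\{u_m^{1,0},\,u_m^{\kappa,1}\}. \tag{3}$$

The oligopoly formulas of [1] can be read in two ways. Eliminating the sensing share without the positive part gives $\Gamma(\kappa,1)$. Holding it fixed during deviations, as in the derivatives computed in the appendix of [1], gives $\Gamma(1-s,0)$. The next result covers both readings.

**Proposition 1 (Potential).** *Under Assumption 1, each game $\Gamma(\tau,\lambda)$ has the exact potential*

$$\Phi^{\tau,\lambda}=\sum_m(\tau x_m-k_m\eta_m)+\sum_{m\le n}\big(\lambda x_mx_n-\min\{a_m,a_n\}\eta_m\eta_n\big),$$

*and hence has an equilibrium. Moreover, for every $c$ there is an $s$ for which $\Gamma(1-s,0)$ has an equilibrium satisfying $s=(T-X)^+$.*

For the MSCG itself, the answer depends on the sensing cost.

**Theorem 1 (Sharp Existence Condition).** *Fix $B<\bar A\le S$ and $c>0$. Consider markets that satisfy Assumption 1 with $g_m\le\bar A$ for all $m$.*

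*(a) If $c\le S-\bar A$ or $c\ge S-B$, the MSCG of every such market has an equilibrium, for any $M$ and any costs.*

*(b) If $S-\bar A<c<S-B$, some such market with four databases and nondecreasing $g_m$ has no equilibrium. If also $c>S-(\bar A+B)/2$, all four $g_m$ can be chosen concave.*

*(c) For every $c<S-B$ sufficiently close to $S-B$, some such market with three nondecreasing externalities of the form (1) has no equilibrium.*

The failure arises at the point where sensing disappears. A low-quality database expands until the last sensing WSD switches, but no further. It therefore contracts when a high-quality rival enters, which makes room for a middle-quality rival. The middle-quality rival in turn drives the high-quality one out.

### C. Stage I – Number of Equilibria

We now return to the family (1). We call its parameters *admissible* if $B\le\alpha_m\le\beta_m\le S$, $0<\gamma_m\le1$, $c_m\ge0$, and $c>0$.

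**Theorem 2 (Exact Number of Equilibria).** *Let all $M$ databases have zero cost and the same externality $g(\eta)=\alpha+(\beta-\alpha)\eta^\gamma$, where $B\le\alpha<\beta\le S$ and $0<\gamma\le1$. Suppose that $c\le S-\beta$ or $c\ge S-B$.*

*(a) The MSCG has exactly $M!$ equilibria. They are the permutations of one vector with $0<\eta_1<\dots<\eta_M$.*

*(b) For all admissible parameters $(\alpha_m,\beta_m,\gamma_m,c_m)_{m\le M}$ and $c$ sufficiently close to these, the MSCG has exactly $M!$ equilibria, one for each strict ranking of the shares.*

In these markets, uniqueness thus holds once the ranking is fixed. The proof does not use a contraction. It adds the databases one at a time in order of size, and shows that the first-order condition of each new database has exactly one admissible root.

The same argument gives existence in part of the intermediate range.

**Proposition 2 (Intermediate Sensing Costs).** *Let the databases be as in Theorem 2, and extend $g$ beyond $[0,1]$ by its formula. If $c\le\bar\eta\,(S-g(\bar\eta))$ for some $\bar\eta\ge1$, then the MSCG has an equilibrium.*

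## V. Numerical Examples

### A. The Simulated Markets of [1]

The simulations of [1] use $B=2$, $S=8$, $\alpha=4.8$, and $\beta=6$. Their default sensing cost is $c=2=S-\beta$. Theorem 1(a) therefore gives existence for all operational costs, and Theorem 2 gives exactly $M!$ equilibria at zero cost. Their zero-cost experiment with $\gamma=0.4$ and $c\le2.8$ is covered by Proposition 2 with $\bar\eta=4$.

### B. Two Equilibria with the Same Ranking

Let $c\ge S-B$, so that $s=0$. Take $a_1\equiv\frac12$, $a_2=\frac12(1+\eta_2)$, $k_1=\frac{13}{30}$, and $k_2=\frac{143}{300}$. Both externalities have the form (1), and

$$p_1=\tfrac12(1-\eta_1-\eta_2),\qquad p_2=\tfrac12(1-\eta_1-\eta_2^2).$$

Each payoff is strictly concave in the database's own share. The first-order conditions are

$$2\eta_1+\eta_2=\tfrac2{15},\qquad \eta_1+3\eta_2^2=\tfrac7{150}.$$

Both $(\frac1{30},\frac1{15})$ and $(\frac1{60},\frac1{10})$ solve them. Hence [1, Proposition 8] fails even among equilibria with the same ranking and with all databases active.

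### C. Share Competition versus Price Competition

Let $c\ge S-B$, $a_1\equiv\frac12$, $a_2\equiv1$, and $k_1=k_2=0$. The MSCG has the equilibrium $(\frac27,\frac37)$, with prices $(\frac17,\frac37)$. If database 2 lowers its price to $\frac9{28}$ while $p_1$ stays fixed, its share becomes $\frac9{14}$. Its payoff rises from $\frac{72}{392}$ to $\frac{81}{392}$.

This is the classical gap between quantity and price competition [11]. It shows that [1, Proposition 6] does not hold, so we make no claim about equilibria of the price game.

## VI. Conclusion

We determined the sensing costs at which market share competition has a pure equilibrium for all continuous externalities below a given bound. At these sensing costs, we showed that there is exactly one equilibrium per ranking for identical zero-cost databases with a strictly increasing concave power externality, and for nearby markets.

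We have not decided whether concave externalities guarantee existence when $S-\bar A<c\le S-(\bar A+B)/2$. The existence of equilibria in the price game also remains open.

## Appendix

### A. Proof for Lemma 1

Let $\eta_s$ be the sensing share. Let $\hat a:[0,1]\to[0,1]$ be the nondecreasing step function that takes the quality of each service on an interval whose length is that service's share. Put $U(\theta)=\int_0^\theta\hat a$. For $a\in[0,1]$, define

$$\phi(a)=\max_{\theta\in[0,1]}\{\theta a-U(\theta)\}=\int_0^1(a-\hat a)^+=a(1-\eta_s)-\sum_n\min\{a,a_n\}\eta_n .$$

The maximum is attained at every type with $\hat a(\theta)=a$.

In a market equilibrium, the best payoff of type $\theta$ is convex in $\theta$ and vanishes at $0$. Its slope is almost everywhere the chosen quality, so it equals $U$. Hence a service of quality $a$ costs at least $\phi(a)$, with equality if it is used. For the databases this gives the price formula. For sensing it gives $\kappa\ge1-\eta_s-X$, with equality if $\eta_s>0$. That is, $\eta_s=(T-X)^+$.

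Conversely, under (2) every service costs at least $\phi$ of its quality, with equality for those in use. No type can then obtain more than $U(\theta)$, and the assignment $\hat a$ gives it exactly this. ∎

### B. Proof for Proposition 1

The terms of $\Phi^{\tau,\lambda}$ that involve database $m$ sum to $u_m^{\tau,\lambda}$. Hence $\Phi^{\tau,\lambda}-u_m^{\tau,\lambda}$ does not depend on $\eta_m$. The potential is continuous on a compact set, and each maximizer is an equilibrium.

For the last claim, maximize $\Phi^{1-s,0}(\boldsymbol\eta)+Ts-s^2/2$ over $(\boldsymbol\eta,s)\in[0,1]^{M+1}$. Optimality in $\boldsymbol\eta$ gives an equilibrium of $\Gamma(1-s,0)$. The terms involving $s$ are $(T-X)s-s^2/2$, so optimality in $s$ gives $s=(T-X)^+$. ∎

### C. Proof for Theorem 1

Put $\bar a=(\bar A-B)/(S-B)$. The intermediate range of sensing costs is $0<T<\bar a$.

*1) Part (a).* If $T\le0$, the MSCG is $\Gamma(1,0)$, and Proposition 1 applies.

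If $T\ge\bar a$, take an equilibrium of $\Gamma(\kappa,1)$. An active database of lowest quality has the price $a_m(\kappa+X-Q)\ge0$, so $Q\le\kappa+X$. (This is trivial if no database is active.) Hence

$$X\le\bar aQ\le T(\kappa+X).$$

Since $1-T=\kappa>0$, this gives $X\le T$. So $u_m=u_m^{\kappa,1}$ at this profile, while $u_m\le u_m^{\kappa,1}$ at every deviation by (3). The profile is therefore an equilibrium of the MSCG.

*2) A three-database game.* Fix $h_0>0$, and let $h\in[h_0,1]$. For small $\epsilon>0$, put

$$q_1=\epsilon^3,\quad q_2=\epsilon^2,\quad q_3=\epsilon,\quad E=\tfrac14h\epsilon^6,\quad \sigma=\tfrac12\epsilon^3+5\epsilon^6 .$$

Then $\sigma h=q_1h/2+20E$. Let $a_1\equiv q_1$ and $k_1=0$. For $m=2,3$, let

$$a_m=q_m+\frac{2\zeta_m}{h}\sqrt{q_mE\,\eta_m},\qquad k_m=q_mh-\frac{q_1h}2+(\zeta_m^2-\mu_m)E,$$

where $(\zeta_2,\mu_2)=(3,\frac12)$ and $(\zeta_3,\mu_3)=(7,2)$.

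All estimates below are for $\epsilon\to0$, uniformly in $h$ and in the profiles considered. We have $a_m=q_m(1+o(1))$ on $[0,1]$. Thus $a_1<a_2<a_3$ at every profile, and $k_2,k_3>0$.

Let $G_h$ be the game with payoffs $(p_m-k_m)\eta_m$, where

$$s=(\sigma h-x_1-x_2-x_3)^+,\qquad p_m=a_m(h-s)-\sum_{n\le3}\min\{a_m,a_n\}\eta_n .$$

**Lemma 2 (Nonexistence).** *For all small $\epsilon$, the game $G_h$ has no equilibrium.*

*Proof.* Write $x_1=q_1h/2+E\omega$, and $z_m=q_m\eta_m/E$ for $m=2,3$. Substitution gives

$$\begin{aligned}(p_2-k_2)/E&=\tfrac12-\omega-(\sqrt{z_2}-3)^2-e_2,\\ (p_3-k_3)/E&=2-\omega-z_2-(\sqrt{z_3}-7)^2-e_3,\end{aligned}\tag{4}$$

where

$$Ee_2=(x_2-Ez_2)+a_2(s+\eta_3),\qquad Ee_3=(x_2-Ez_2)+(x_3-Ez_3)+a_3s .$$

Both $e_2$ and $e_3$ are nonnegative. They are $o(1)$ when $\omega,z_2,z_3$ are bounded, because $s\le E(20-\omega)^+$ and $a_2\eta_3=O(\epsilon)Ez_3$.

Suppose that an equilibrium exists. We first bound the variables. An active database has $p_m\ge k_m$, so (4) gives $(\sqrt{z_m}-\zeta_m)^2\le2-\omega$. Whether or not $m$ is active, it follows that

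$$z_m\le102+2(-\omega)^+,\qquad m=2,3. \tag{5}$$

Since $x_1\ge0$, we have $\omega\ge-2\epsilon^{-3}$. By (5), $\eta_2$ and $\eta_3$ are $O(\epsilon)$.

Put $H=h-\eta_2-\eta_3$ and $D=\sigma h-x_2-x_3$. The payoff of database 1 is

$$q_1\eta_1\min\{H-\eta_1,\ H-D-(1-q_1)\eta_1\}.$$

The second parabola applies for $\eta_1\le D/q_1$, and the first applies for $\eta_1\ge D/q_1$. Both peaks lie in $(0,1)$. Since $D\le\sigma h\le q_1H$, the peak of the second lies weakly to the right of the peak of the first. The best response is therefore given by the median

$$x_1=\operatorname{med}\Big\{\frac{q_1H}2,\ D,\ \frac{q_1(H-D)}{2(1-q_1)}\Big\},\qquad\text{and}\quad x_1\ge\frac{q_1H}{2}. \tag{6}$$

The inequality gives $\omega\ge-\epsilon(z_2+z_3)/2$. With (5), this shows that $z_2$ and $z_3$ are bounded.

Now $H=h-O(\epsilon^4)$ and $D=q_1h/2+E(20-z_2-z_3)+o(E)$. The first and third entries of the median in (6) are $q_1h/2+o(E)$ and $q_1h/2+E+o(E)$. Hence

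$$\omega=\operatorname{med}\{0,\ 20-z_2-z_3,\ 1\}+o(1). \tag{7}$$

By (4) and (7), we have $4<z_2<16$ if database 2 is active, and $z_3>25$ if database 3 is active. There are two cases.

(i) *Database 3 is active.* Then $\omega=o(1)$. Database 2 must be active, since $z_2=9$ gives it the positive margin $E(\frac12+o(1))$. Then $z_2>4$, and (4) gives $p_3<k_3$. This is a contradiction.

(ii) *Database 3 is inactive.* Since $z_2<16$, we have $\omega=1+o(1)$. By (4), database 2 is inactive. Database 3 can then choose $z_3=49$ and obtain the positive margin $E(1+o(1))$. This is again a contradiction. ∎

*3) Part (c).* Every small $T>0$ equals $\sigma$ for some small $\epsilon$. The game $G_1$ is then the MSCG of three databases of the form (1), all with qualities below $\bar a$. Lemma 2 applies.

*4) Part (b).* Choose $q\in(T,\bar a)$, taking $q>2T$ if $T<\bar a/2$. Put $L_0=T/q<1$. Choose $r\ge1$ with $r(1-L_0)>L_0$, taking $r=1$ if $L_0<\frac12$. Also choose

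$$0<\mu<\min\{q(1-L_0),\ q(1-q)L_0\}.$$

For small $\epsilon$, put $L=(T-\sigma)/(q-\sigma)$ and $h=1-L$. Then $L\to L_0$ and $T-qL=\sigma h$. Add to the three databases above a fourth, with

$$a_4(\eta_4)=q\min\{1,\eta_4/L\}^r,\qquad k_4=q(1-L_0)-\mu>0 .$$

This externality is nondecreasing, and it is concave when $r=1$. The condition $T<\bar a/2$ is the same as $c>S-(\bar A+B)/2$.

We show that $L$ is strictly dominant for database 4. Fix the other shares, and put $X'=x_1+x_2+x_3=O(\epsilon)$. At $\eta_4=L$, the sensing share is some $s_L\le\sigma$, and the margin is $p_4(L)-k_4=\mu+O(\epsilon)>0$.

For $\eta_4>L$, the price $q(1-s-\eta_4)-X'$ falls at rate at least $q(1-q)$. Hence

$$u_4(\eta_4)-u_4(L)\le(\eta_4-L)\big[\mu+O(\epsilon)-q(1-q)L\big]<0 .$$

For $\eta_4<L$, we need only consider shares with $p_4\ge k_4$. There $a_4\ge k_4$ exceeds the other qualities, and $s\ge s_L$. So

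$$p_4\le a_4(\eta_4)(1-s_L-\eta_4)-X'\le p_4(L).$$

The last step holds because $\eta^r(1-s_L-\eta)$ increases on $[0,L]$ for small $\epsilon$, by the choice of $r$. Hence $u_4(\eta_4)<u_4(L)$.

Every equilibrium thus has $\eta_4=L$. Given this share, the other three databases play exactly $G_h$, which has no equilibrium by Lemma 2. ∎

### D. Proof for Theorem 2

Write $a(\eta)=a_0+b\eta^\gamma$, where $a_0\ge0$ and $b>0$. For $\lambda\in[0,1]$ and $\eta\ge0$, define

$$x(\eta)=\eta a(\eta),\qquad y(\eta)=\eta-\lambda x(\eta).$$

We first study $\Gamma(\tau,\lambda)$ with zero costs and strategy sets $[0,\bar\eta]$, under the condition

$$\bar\eta\ge1,\qquad 0<\tau\le y(\bar\eta). \tag{8}$$

The potential argument of Proposition 1 applies to these strategy sets without change.

The function $y$ is concave, so it is positive on $(0,\bar\eta]$. Let $\eta^*$ be its maximizer on $[0,\infty)$, and let $y^*\ge\tau$ be its maximum. Both are infinite if $\lambda=0$. Define $\xi$ on $[0,y^*)$ by $\xi(y(\eta))=x(\eta)$ for $\eta<\eta^*$. Then $\xi(0)=0$, and for $0<\eta<\eta^*$,

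$$\xi'=x'/y'>0,\qquad \xi''=x''/(y')^3>0 .$$

For $m\ge1$ and $0<t\le\tau$, let $\mathcal S_m(t)$ be the system

$$0<y_1<\dots<y_m,\qquad t_j:=t-\sum_{n=j}^my_n>0,\qquad t_j\,\xi'(y_j)=\sum_{n=1}^j\xi(y_n)\quad(1\le j\le m).$$

*1) First-order conditions.*

**Lemma 3 (Equilibrium Conditions).** *Under (8), every equilibrium of $\Gamma(\tau,\lambda)$ has distinct shares in $(0,\min\{\bar\eta,\eta^*\})$. When the shares are sorted increasingly, the numbers $y_j=y(\eta_j)$ solve $\mathcal S_M(\tau)$.*

*Proof.* Put $\vartheta=\tau+\lambda X-Q=\tau-\sum_ny(\eta_n)$. At every profile we have $p_m\ge a_m\vartheta$, with equality for a smallest active database. Hence $\vartheta\ge0$ in equilibrium.

If $\vartheta=0$, a smallest active database earns zero. Reducing its share to a small positive value makes $\vartheta$ positive and gives it a profit. So $\vartheta>0$. Every database is then active, since a small share is profitable. Also $y(\eta_m)<\tau\le y(\bar\eta)$, so $\eta_m<\bar\eta$.

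Suppose that $\eta_m=\eta_n$ for some $n\ne m$. The term $-\eta_m\eta_n\min\{a_m,a_n\}$ makes the right derivative of $m$'s payoff exceed the left derivative by $\eta_m\eta_na'(\eta_m)>0$. Every other term is smooth or has a kink of the same sign. This cannot happen at an interior maximum, so the shares are distinct.

After sorting, the payoff of database $j$ is locally

$$x(\eta_j)\,t_j-y(\eta_j)\sum_{n<j}x(\eta_n),\qquad t_j=\tau-\sum_{n\ge j}y(\eta_n)\ge\vartheta>0 .$$

Its first-order condition is $x'(\eta_j)t_j=y'(\eta_j)\sum_{n\le j}x(\eta_n)$. This forces $y'(\eta_j)>0$, and dividing by $y'(\eta_j)$ gives the system. ∎

*2) Curvature bounds.* Put $R=\xi'/\xi''$ and $y_0=0$. Write $\xi_j,\xi_j',\xi_j''$ for the values at $y_j$.

**Lemma 4 (Curvature).** *Every solution of $\mathcal S_m(t)$ satisfies*

*(i) $t_j\le R(y_j)$ for $1\le j<m$;*

*(ii) $t_j\xi_j''<2\xi_j'-\xi_{j-1}'$ for $1\le j\le m$.*

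*Proof.* For $j\ge2$, the equations and the convexity of $\xi$ give

$$t_j\xi_j'-\xi_j=(t_j-y_{j-1})\xi'_{j-1}\le t_j\xi_{j-1}'-\xi_{j-1}.$$

For $j=1$, the left side is $0$ and the right side is $t_1\xi'(0)\ge0$. So for all $j$,

$$t_j(\xi_j'-\xi_{j-1}')\le\xi_j-\xi_{j-1}. \tag{9}$$

By Cauchy's mean value theorem, $t_j\le R(\tilde y_j)$ for some $\tilde y_j\in(y_{j-1},y_j)$.

We use the increasing coordinate $v=x'(\eta)$. In this coordinate,

$$\psi(v):=\frac{d\eta}{dv}=\frac1{x''}=C(v-a_0)^\nu,\qquad \nu=\frac1\gamma-1\ge0,$$

for a constant $C>0$. Hence $R=v(1-\lambda v)^2\psi(v)$. This is log-concave in $v$, so $R$ is quasi-concave in $y$. For $j<m$, we have $R(\tilde y_j)\ge t_j$ and $R(\tilde y_{j+1})\ge t_{j+1}>t_j$. Since $\tilde y_j<y_j<\tilde y_{j+1}$, claim (i) follows.

If $\lambda=0$, then $R$ is increasing. So $t_j\xi_j''\le\xi_j'$ for every $j$, which gives (ii).

If $\lambda>0$, replace $x$ by $\lambda x$. This multiplies $\xi$ by $\lambda$ and changes neither the system nor (ii). We may therefore assume $\lambda=1$. Put

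$$v=x'(\eta_j),\quad w=1-v,\quad d=v-x'(\eta_{j-1}),\quad f=\frac d{w+d},\quad K=\frac1{\psi(v)},\quad\rho=\frac{\nu w}{v-a_0},$$

where $\eta_0=0$. Then $0<v<1$ and $0<d\le v-a_0$. Moreover,

$$\xi_j'=\frac vw,\qquad \xi_j'-\xi_{j-1}'=\frac fw,\qquad \xi_j''=\frac K{w^3}.$$

So (ii) is equivalent to

$$t_jK<w^2(v+f). \tag{10}$$

For $r>-(v-a_0)$, we have $K\psi(v+r)\le e^{\rho r/w}$. Also $\xi_j-\xi_{j-1}=\int_0^d(v-r)\psi(v-r)\,dr$. Hence (9) gives

$$t_jK\le\frac wf\int_0^d(v-r)e^{-\rho r/w}\,dr. \tag{11}$$

We prove (10) in three cases, which together cover all possibilities.

*Case 1: $\rho\ge1$.* Put $\delta=d/w$. The inequality $\tanh(\delta/2)\le\delta/2$ gives

$$1-e^{-\delta}\le\frac{2\delta}{2+\delta}=\frac{2f}{2-f}\le f(1+f).$$

By (11),

$$t_jK<\frac{vw^2}{f}\,(1-e^{-\delta})\le vw^2(1+f)\le w^2(v+f).$$

*Case 2: $v<\sqrt3-1$.* Dropping the exponential in (11) gives $t_jK\le w(w+d)(v-d/2)$. Therefore

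$$w^2(v+f)-t_jK\ge wd\Big(\frac w{w+d}+\frac{w+d}2-v\Big)\ge wd\,(\sqrt{2w}-v)>0 .$$

The last step uses $v^2<2(1-v)$.

*Case 3: $\rho<1$ and $v\ge\sqrt3-1$.* Since $t\le y^*$,

$$t_j\le y^*-y_j=\int_0^w(w-r)\psi(v+r)\,dr .$$

Hence

$$t_jK\le\int_0^w(w-r)e^{r/w}\,dr=(e-2)w^2<vw^2,$$

because $e-2<0.72<\sqrt3-1$. ∎

*3) Induction on the number of databases.*

**Lemma 5 (Unique Solution).** *Under (8), the system $\mathcal S_m(t)$ has exactly one solution for every $m\ge1$ and $t\in(0,\tau]$.*

*Proof.* Proposition 1 and Lemma 3, applied to $\Gamma(t,\lambda)$ with $m$ databases, give a solution. We prove uniqueness by induction on $m$, together with the following properties of $Y_m(t)=y_m$ and $\Lambda_m(t)=\sum_{n\le m}\xi(y_n)$ on $(0,\tau)$:

- both functions are continuously differentiable, and $Y_m'\ge0$;
- if $t-Y_m(t)\le R(Y_m(t))$, then $\Lambda_m'(t)\le\xi'(Y_m(t))$.

The induction starts from $Y_0=\Lambda_0=0$, for which $\Lambda_0'\le\xi'(0)$.

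The first $m-1$ coordinates of a solution of $\mathcal S_m(t)$ solve $\mathcal S_{m-1}(t-y_m)$. Solutions therefore correspond one-to-one to the zeros of

$$F(y,t)=(t-y)\xi'(y)-\xi(y)-\Lambda_{m-1}(t-y)$$

in the set $I=\{y\in(0,t):y>Y_{m-1}(t-y)\}$. This set is an interval because $Y_{m-1}$ is nondecreasing.

At any such zero, put $\ell=\Lambda_{m-1}'(t-y)$. Lemma 4(i) and the induction hypothesis give $\ell\le\xi_{m-1}'<\xi_m'$. With Lemma 4(ii), we obtain

$$F_t=\xi_m'-\ell>0,\qquad F_y=t_m\xi_m''-2\xi_m'+\ell<0. \tag{12}$$

A differentiable function on an interval whose derivative is negative at every zero has at most one zero. This proves uniqueness.

By the implicit function theorem, $Y_m$ and $\Lambda_m$ are continuously differentiable, and

$$Y_m'=\frac{F_t}{-F_y}=\frac{F_t}{F_t+\xi_m'-t_m\xi_m''}>0 .$$

If $t_m\le R(y_m)$, then $Y_m'\le1$. In that case $\Lambda_m'=\xi_m'Y_m'+\ell(1-Y_m')\le\xi_m'$, which completes the induction. ∎

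By Proposition 1, Lemmas 3 and 5, and symmetry, the game $\Gamma(\tau,\lambda)$ has exactly $M!$ equilibria under (8). They are permutations of one another, so all of them maximize the potential.

*4) Part (a).* If $c\ge S-B$, the MSCG is $\Gamma(1,0)$, and (8) holds with $\bar\eta=1$.

If $c\le S-\beta$, then $\kappa\le1-a(1)$, so (8) holds for $\Gamma(\kappa,1)$ with $\bar\eta=1$. By the proof of Theorem 1(a), its $M!$ equilibria are equilibria of the MSCG.

Conversely, every equilibrium of the MSCG has $Q\le1$. On the set $\{Q\le1\}$ we have $X\le a(1)\le T$, so the two games have the same payoffs there. The proof of Lemma 3 first obtains $\vartheta>0$ using only reductions of a share. This gives $Q<\kappa+X\le1$, and the rest of that proof uses only small deviations. All these deviations stay in $\{Q\le1\}$. So Lemma 3 holds for the MSCG, and Lemma 5 excludes further equilibria.

*5) Part (b).* Let $\boldsymbol\eta^\circ$ be one of the equilibria in (a). Its shares are interior and its qualities are distinct. Also $X\ne T$: in the low range $X\le a(1)Q<T$, and in the high range $X>0\ge T$.

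Take a small closed box $N$ centered at $\boldsymbol\eta^\circ$. For nearby parameters, the MSCG agrees on $N$ with $\Gamma(\kappa,1)$ or $\Gamma(1,0)$, respectively. The potential is smooth on $N$, and its derivatives depend continuously on the parameters.

At the original parameters, the potential in sorted $y$-coordinates is $\sum_j\xi(y_j)t_j$. Its $j$th partial derivative is $t_j\xi_j'-\sum_{n\le j}\xi_n$. Eliminating $y_1,\dots,y_{j-1}$ by the first $j-1$ equations shows that the $j$th pivot of its Hessian is the quantity $F_y$ of (12) at level $j$. All pivots are negative, so the Hessian is negative definite. Since $\boldsymbol\eta^\circ$ is a critical point, this also holds in the share coordinates.

After shrinking $N$, the potential for nearby parameters is strictly concave on $N$. By the implicit function theorem it has one critical point $\boldsymbol\eta'$ there, which tends to $\boldsymbol\eta^\circ$ as the perturbation vanishes. No other interior point of $N$ is an equilibrium.

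At $\boldsymbol\eta^\circ$, each database has a unique best response in the MSCG. Otherwise (3) would give a second maximizer of the potential that differs from $\boldsymbol\eta^\circ$ in exactly one coordinate, and such a vector is not a permutation of $\boldsymbol\eta^\circ$.

The payoffs are jointly continuous in the shares and the parameters. Hence, for small perturbations, every best response to $\boldsymbol\eta'_{-m}$ lies in the $m$th side of $N$. By concavity it equals $\eta'_m$, so $\boldsymbol\eta'$ is an equilibrium.

Finally, a limit of equilibria of perturbed games is an equilibrium of the original game. By compactness, small perturbations have no equilibria outside the interiors of the $M!$ boxes. ∎

### E. Proof for Proposition 2

By Theorem 1(a), we may assume $T>0$. For $\lambda\in[0,1]$, put $\tau_\lambda=1-\lambda+\lambda\kappa$. The hypothesis says that $\kappa\le\bar\eta-x(\bar\eta)$. Since $\bar\eta\ge1$,

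$$0<\tau_\lambda\le(1-\lambda)\bar\eta+\lambda\big(\bar\eta-x(\bar\eta)\big)=\bar\eta-\lambda x(\bar\eta).$$

So (8) holds, and $\Gamma(\tau_\lambda,\lambda)$ on $[0,\bar\eta]^M$ has a unique sorted equilibrium $\boldsymbol\eta^\lambda$. By compactness and the continuity of the payoffs, it depends continuously on $\lambda$.

Write $X^\lambda$ for its value of $X$. By the intermediate value theorem, at least one of the following holds: $X^0\ge T$; $X^1\le T$; or $X^\lambda=T$ for some $\lambda$. Choose $\lambda$ accordingly. In each case,

$$\tau_\lambda+\lambda X^\lambda=\min\{1,\kappa+X^\lambda\}.$$

The inequality $\vartheta>0$ in the proof of Lemma 3 then gives $Q<1$, so $\boldsymbol\eta^\lambda\in[0,1]^M$. By (3),

$$u_m\le(1-\lambda)u_m^{1,0}+\lambda u_m^{\kappa,1}=u_m^{\tau_\lambda,\lambda}$$

on $[0,1]^M$, with equality at $\boldsymbol\eta^\lambda$. Hence $\boldsymbol\eta^\lambda$ is an equilibrium of the MSCG. ∎
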